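\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\newtheorem{theo}{Theorem}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{assp}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\U}{\mathcal U}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Sph}{\mathbb S}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{\bf Conditional density estimation under oblique sparsity: the oracle rate in linear time and the trade-off between risk and queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} We estimate at a point a conditional density of $d$ variables and smoothness $s$ which depends locally on $r$ unknown linear combinations of them. This contains the coordinate sparsity for which Nguyen proved that the greedy algorithm \textsc{CDRodeo} has the rate $n^{-s/(2s+r)}$ up to a power of $\log n$. For $s>1$ we obtain this rate with no logarithm, in $O(n)$ operations, without an auxiliary sample and without smoothness of the design density. The bound is uniform as soon as the relevant derivatives exceed $n^{-(s-1)/(2s+d)}$ by a logarithmic factor. This exponent is optimal for procedures based on $n^{o(1)}$ statistical queries. When no lower bound on the derivatives is assumed and the design density is known, we determine up to logarithms the minimax risk attainable with $T$ queries, for all $T$, $s$ and $1\le r<d$. The oracle rate then takes $n^{r(d-r)/(2s+r)}$ queries, and an intermediate regime appears exactly when $1<r<d/2$.

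\section{Introduction}
\subsection{Motivations}
Let $f$ be the conditional density of $Y$ given $X$, where $(X,Y)$ takes values in $\R^d$. We want to estimate $f(w)$ at a given point $w$ from $n$ independent copies of $(X,Y)$. For smoothness $s$, the usual rate $n^{-s/(2s+d)}$ is slow unless $d$ is small. If only $r$ coordinates matter near $w$, an oracle who knows them has the rate $n^{-s/(2s+r)}$. One would like to match the oracle while computing only a few statistics.

Counting coordinates often overstates the dimension of a conditional density. In a linear model with unknown noise density $g$, the function $f(x,y)=g(y-\langle\beta,x\rangle)$ may involve all $d$ coordinates, although it varies in a single direction. We therefore let the relevant directions form an arbitrary subspace $V$ of dimension $r$, and call this \emph{oblique sparsity}. A continuum of structures now replaces a finite list. We ask when a greedy method can still match the oracle, and what a given amount of search can achieve when it cannot.

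\subsection{Existing methodologies}
Nguyen \cite{N18} combined the \textsc{Rodeo} of Lafferty and Wasserman \cite{LW} with the kernel estimators of \cite{BLR}. The main theorem of \cite{N18} concerns a fixed $f$ of class $\mathcal C^p$, with $p$ known, which has $r$ relevant coordinates and satisfies $\partial_j^pf(w)\ne0$ for each of them. In $O(dn\log n)$ operations it gives the rate
\begin{equation}\label{eN}
(\log n)^{\frac{p(d-r+a)}{2p+r}}\,n^{-\frac p{2p+r}},\qquad a>1,
\end{equation}
and the order of the logarithm that is really needed is left open. Nguyen, Lacour and Rivoirard \cite{NLR} obtained $((\log n)^a/n)^{s/(2s+r)}$, $a>1$, adaptively in $s>1$, under a monotonicity condition on the expected test statistics. Both papers treat coordinate sparsity. Both need an estimate of the design density $f_X$ with nearly parametric accuracy, which they build from a larger auxiliary sample.

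Oblique sparsity is a local multi-index assumption. In regression, Hristache, Juditsky, Polzehl and Spokoiny \cite{HJPS} introduced the idea of re-estimating gradients on windows elongated along the estimated irrelevant directions; see also \cite{DJS,Kokot}, and \cite{KLV} for a fast method of another kind. Xia \cite{Xia} applied related ideas to conditional densities, and Moriyama \cite{Mor} studies kernel estimators with large bandwidth matrices in that setting. Pointwise estimation with an unknown index has been treated by exhaustive comparison of kernels \cite{GL,LS}. In regression, a logarithmic loss is then unavoidable over the whole class \cite{LS,Ser}.

Statistical queries \cite{Kearns,Feld} are a standard way to measure the cost of a search. The trade-offs for index models in \cite{Dam,LM} concern a fixed link and a growing dimension. We know of none for fixed dimension and a nonparametric link.

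\subsection{Our strategy and contributions}
\begin{enumerate}[label=(\roman*)]
\item Theorem~\ref{tFast} gives the rate $n^{-s/(2s+r)}$ in $O(n)$ operations, with $V$ and $r$ unknown. Only a local lower bound on $f_X$ is assumed. For unknown $s$ the rate is $(\log n/n)^{s/(2s+r)}$. Corollary~\ref{cFixed} shows in particular that, under the hypotheses of \cite{N18}, the logarithm in \eqref{eN} can be removed from the risk.
\item The uniformity in Theorem~\ref{tFast} requires the relevant derivatives not to be too small. Corollary~\ref{cSharp} shows that the exponent in this requirement is optimal for procedures which use few queries.
\item Theorem~\ref{tTrade} drops the requirement and gives the minimax risk for every number of queries, with upper and lower bounds that agree up to logarithms.
\end{enumerate}
For (i) we use the iteration of \cite{HJPS}, run at only $r$ points and with a geometrically shrinking limit on its steps, followed by a form of Lepski's method \cite{Lep}. The lower bounds follow the usual scheme of answering all queries under a null law \cite{Feld}. Their sharp exponents come from applying the Busemann--Straus--Grinberg inequality twice, once in frequency and once in space. The matching upper bound is a randomised search in the frequency domain. It borrows random grouping from sparse Fourier algorithms \cite{Gil} and pairwise comparisons from \cite{GL}.

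\subsection{Overview}
Section~\ref{sMethod} describes the greedy method. Section~\ref{sResults} contains the assumptions, the tuning and the results on risk and complexity. Section~\ref{sEx} gives two examples and Section~\ref{sProofs} the proofs.

\section{The oblique Rodeo method}\label{sMethod}
We observe independent copies $W_1,\dots,W_n$ of $W=(X,Y)\in\R^{d_1}\times\R^{d_2}$, where $d_2\geq1$ and $d=d_1+d_2$. Density estimation is the case $d_1=0$, $f_X=1$. We translate the data so that $w=0$. We write $P_V$ for the orthogonal projection on $V$, $\|\cdot\|$ for the operator norm, and $|\cdot|$ for the Euclidean norm or the Lebesgue measure. An integer $p$, which bounds the smoothness to be exploited, is fixed.

\paragraph{Local fits.}
A window is given by a centre $z$ and a symmetric positive definite matrix $A$. Let $\Lambda$ be the lower triangular Cholesky factor of $A^2=\Lambda\Lambda^\top$, and let $v_1,v_2$ be the determinants of its diagonal blocks of sizes $d_1,d_2$. Put $(U_i,U_i')=\Lambda^{-1}(W_i-z)$. Then $U_i\in\R^{d_1}$ depends on $X_i$ only.

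Cut $[-1,1]^{d_1}$ into $M^{d_1}$ equal cubes $Q$, where $M=M(d,p)$ is the constant of Lemma~\ref{lFit}. Let $\psi$ be the vector of monomials of degree less than $p$ in $d$ variables. Given a block of observations, let $N_Q$ be the number of them with $U_i\in Q$, and set
\begin{align*}
\hat\Gamma&=\frac1{2^{d_2}M^{d_1}}\sum_Q\frac1{N_Q}\sum_{i:U_i\in Q}\int_{[-1,1]^{d_2}}(\psi\psi^\top)(U_i,u')\,du',\\
\hat B&=\frac1{2^{d_2}M^{d_1}}\sum_Q\frac1{v_2N_Q}\sum_{i:U_i\in Q}\psi(U_i,U_i')\,\ind_{[-1,1]^{d_2}}(U_i').
\end{align*}
The fitted polynomial is $\hat P=\psi^\top\hat\Gamma^{-1}\hat B$, or $0$ if this is undefined. It minimises a version of the least squares contrast of \cite{BCL} in which all cubes have the same weight. We estimate $f(z)$ by $\hat f(z,A)$, the value $\hat P(0)$ clipped to $[0,n]$, and $\nabla f(z)$ by $\hat\nabla(z,A)=\Lambda^{-\top}\nabla\hat P(0)$.

\paragraph{Window selection.}
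Algorithm~\ref{algo} first estimates the gradient on a small set $\Z$ of \emph{probes}, and keeps those needed to span the relevant directions. It then stretches the windows in the other directions. A longer window gives a better orientation, which in turn allows a longer or thinner window. The limit on the size of each update makes a stopping rule unnecessary: when the windows have become too thin to be useful, the subspace can hardly move.

\begin{algorithm}[ht]
\caption{Oblique Rodeo (the parameters are given in Section~\ref{sParam})}\label{algo}
\begin{enumerate}
\item \emph{Initialisation.} Compute $\hat\nabla(z,h_0I)$ for $z\in\Z$. Start from $V_0=\{0\}$. While one of these vectors is at distance more than $\lambda$ from $V_0$, replace $V_0$ by its span with the farthest one. Let $z_1,\dots,z_{\hat r}$ be the probes so chosen.
\item \emph{Rotation.} For $k=0,\dots,J-1$:
\begin{enumerate}
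\item put $\ell_k=\min(2^kh_0,1/\log n)$, $h_k=2^{-k}\ell_k$ and $A_k=h_kP_{V_k}+\ell_kP_{V_k^\perp}$;
\item let $V'$ be the span of $\hat\nabla(z_1,A_k),\dots,\hat\nabla(z_{\hat r},A_k)$;
\item if $\dim V'=\hat r$ and $\|P_{V'}-P_{V_k}\|\le2^{1-k}$, put $V_{k+1}=V'$; otherwise put $V_{k+1}=V_k$.
\end{enumerate}
\item \emph{Estimation.} Put $\hat V=V_J$ and compute $\hat f_j=\hat f(0,A'_j)$ for $0\le j\le J'$. Put $\tilde f_0=\hat f_0$, and let $\tilde f_j$ be the point of $[\hat f_j-\tau_j,\hat f_j+\tau_j]$ nearest to $\tilde f_{j-1}$. Output $\hat f=\tilde f_{J'}$.
\end{enumerate}
\end{algorithm}

\section{Theoretical results}\label{sResults}
\subsection{Assumptions}
Let $0<\rho\le1$, $\U=\{z\in\R^d:|z|\le\rho\}$ and $\delta,L,s>0$.

\begin{assp}[Design]\label{A1} $f_X(x)\ge\delta$ for $|x|\le\rho$.\end{assp}
\begin{assp}[Oblique sparsity]\label{A2} There is a subspace $V$ of dimension $r$ such that $f(z)=f(P_Vz)$ for $z\in\U$.\end{assp}
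\begin{assp}[Regularity]\label{A3} Let $s_0=\lceil s\rceil-1$. On $\U$, $f$ is of class $\mathcal C^{s_0}$, $\|D^jf\|\le L$ for $0\le j\le s_0$, and $\|D^{s_0}f(z)-D^{s_0}f(z')\|\le L|z-z'|^{s-s_0}$.\end{assp}

We denote by $\mathcal F_r$ the class of conditional densities satisfying Assumptions~\ref{A2} and~\ref{A3}. The \emph{strength} of $f$ on the probes is
\[
\kappa_\Z(f)=\min_{e\in V,\,|e|=1}\ \max_{z\in\Z}|\langle e,\nabla f(z)\rangle|\qquad(\kappa_\Z(f)=\infty\text{ if }r=0).
\]
Unless otherwise stated, the constants $c,C$ and the meaning of ``$n$ large'' depend only on $d,p,s,L,\delta,\rho$, on the order $q\ge1$ of the risk, and on the constant $a$ below when it is used. We write $\|\zeta\|_{\mathbb L^q}=(\E|\zeta|^q)^{1/q}$.

\subsection{Choice of the parameters}\label{sParam}
Put $J=\lceil\log_2n\rceil$. The set $\Z$ has at most $\log n$ points. Each fit in Steps 1 and 2 uses its own block of $n'=\lfloor n/(2(d+1)J)\rfloor$ observations from the first half of the sample. The threshold $\lambda$ determines $h_0$ through
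\[
n'h_0^{d+2}\lambda^2=(\log n)^3 .
\]
Step 3 uses the second half of the sample, in one of two ways.
\begin{enumerate}[label=(\Alph*)]
\item \emph{$s$ known; $\rho,L,\delta$ unknown.} Put $h=n^{-1/(2s+\hat r)}$, $J'=\lceil\log\log n\rceil$,
\[A_j'=2^{-j}(hP_{\hat V}+P_{\hat V^\perp}),\qquad\tau_j=2^{j(d+1)}h^s.\]
The fit $\hat f_j$ uses its own block of $\lfloor2^{-j-2}n\rfloor$ observations.
\item \emph{$s$ unknown; $\rho,L,\delta$ known.} Let $J'$ be the largest $j\le J$ with $2^{j\hat r}\le n/(\log n)^3$, and put
\[A_j'=\rho d^{-1/2}(2^{-j}P_{\hat V}+P_{\hat V^\perp}),\qquad\tau_j=a\,(2^{j\hat r}\log n/n)^{1/2}.\]
Each fit uses the whole second half, and $a$ is a large enough constant depending on $d,p,L,\delta,\rho,q$.
\end{enumerate}
Neither version uses $r$, $V$ or $f_X$.

\subsection{Main results}
\begin{theo}\label{tFast}
Let $1<s\le p$ and $0\le r\le d$. Suppose that all probes have norm at most $\rho-\sqrt d/\log n$ and that
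\begin{equation}\label{eLambda}
(\log n)^3\,n^{-\frac{s-1}{2s+d}}\le\lambda\le1 .
\end{equation}
For $n$ large, uniformly over the laws satisfying Assumptions~\ref{A1}--\ref{A3} and $\kappa_\Z(f)\ge2\lambda$,
\begin{align}
\|\hat f-f(0)\|_{\mathbb L^q}&\le C\,n^{-\frac s{2s+r}}&&\text{for version (A)},\label{eA}\\
\|\hat f-f(0)\|_{\mathbb L^q}&\le C\,(\log n/n)^{\frac s{2s+r}}&&\text{for version (B)}.\label{eB}
\end{align}
If version (A) is run with $h=(\log n/n)^{1/(2s+\hat r)}$ instead, then
\begin{equation}\label{eDev}
\PP\big(|\hat f-f(0)|>C(\log n/n)^{\frac s{2s+r}}\big)\le n^{-q}.
\end{equation}
\end{theo}

The theorem of \cite{N18} concerns a fixed $f$ as $n\to\infty$. In that setting we get the following, where the constants may depend on the law.

\begin{cor}\label{cFixed}
Fix the law of $(X,Y)$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that Assumptions~\ref{A1} and~\ref{A3} hold with $1<s\le p$ and a known $\rho$. Let $r$ be the dimension of the span of $\nabla f(\U)$. For a choice of $\Z$ and $\lambda$ that does not depend on the law, \eqref{eA}--\eqref{eDev} hold with no further assumption.
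\item Suppose that Assumptions~\ref{A1} and~\ref{A2} hold for an unknown $\rho$, that $f$ is $\mathcal C^p$ near $0$ with $p\ge2$, and that its Taylor polynomial of degree $p$ at $0$ is constant along no direction of $V$. For another such choice of $\Z$ and $\lambda$, \eqref{eA} and \eqref{eDev} hold with $s=p$.
\item Suppose, as in \cite{N18}, that near $0$ the density $f_X$ is bounded away from zero, and $f$ is $\mathcal C^p$ with $p\ge1$ and depends on $r$ coordinates only, each satisfying $\partial_j^pf(0)\ne0$. If Steps 1 and 2 are replaced by one finite difference test on each axis, then \eqref{eA} and \eqref{eDev} hold with $s=p$.
\end{enumerate}
\end{cor}

Part (iii) improves on \eqref{eN} for every law covered by \cite{N18}, both in risk and in deviation, and needs no estimator of $f_X$. Its scheme of selection followed by a local fit is that of Bertin and Lecu\'e \cite{BL} in regression. For fixed laws, part (i) improves the rate of \cite{NLR} and removes the monotonicity condition. The classes over which the bound of \cite{NLR} and Theorem~\ref{tFast} are uniform are different.

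\subsection{Complexity}
For fixed $d$ and $p$, a fit costs a constant number of operations per observation in its block. Version (A) therefore reads the data once and takes $O(n)$ operations, and version (B) takes $O(n\log n)$. We do not track the dependence on $d$. Like \textsc{CDRodeo}, both versions see the data through $O(\log n)$ empirical means. The following model, a variance-scaled form of statistical queries \cite{Kearns,Feld}, counts this cost.

An \emph{$(n,T)$-procedure} submits at most $T$ bounded measurable functions $g:\R^d\to\R$, adaptively and possibly at random. For each of them it receives a number within $\sqrt{\Var g(W)/n}$ of $\E g(W)$. The answers may depend on the law and on the queries submitted so far, and the risk is computed for the worst such answers. Other computations are free. Lower bounds in this model thus apply to methods that tolerate an arbitrary error of one standard deviation in each empirical mean. They are not bounds on the running time of all algorithms.

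Algorithm~\ref{algo} is an $(n,C\log n)$-procedure, and Theorem~\ref{tFast} remains true for it in this model (see Lemma~\ref{lFit}). In the next two statements, $f_X$ is fixed and known, with $\delta\le f_X\le1/\delta$ on $\{|x|\le\rho\}$, and procedures may use $s,r,L,\rho$. For $1\le r<d$ put
\[
\alpha=\max\Big\{\frac1r,\ \frac{d-2r+1}{d-r}\Big\},
\]
so that $\alpha=1/r$ if and only if $r=1$ or $2r\ge d$, and put
\begin{equation}\label{eh}
h(n,T)=\max\Big\{(nT^\alpha)^{-\frac1{2s+d}},\quad\ind_{\{2r<d\}}\big(nT^{\frac1{d-r}}\big)^{-\frac1{2s+2r}},\quad n^{-\frac1{2s+r}}\Big\}.
\end{equation}

\begin{theo}\label{tTrade}
Let $s>0$ and $1\le r<d$. For $n$ large and every integer $T\ge1$,
\[
c\,h(n,T)^s\ \le\ \inf_{(n,T)\text{-procedures}}\ \sup_{f\in\mathcal F_r}\|\hat f-f(0)\|_{\mathbb L^q}\ \le\ (\log n)^C\,h(n,T)^s .
\]
The upper bound is also attained by an estimator that computes at most $T$ empirical means of $W_1,\dots,W_n$.
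\end{theo}

Up to logarithms, the oracle rate over the whole class takes $n^{r(d-r)/(2s+r)}$ queries. With $n^{o(1)}$ queries, oblique sparsity alone does not improve the exponent $s/(2s+d)$. For $1<r<d/2$ the curve has an additional corner at $T=n^{(d-r)/(2s+2r-1)}$, where the rate is that of dimension $2r-1$.

The same lower bound shows that the exponent in \eqref{eLambda} cannot be improved.

\begin{cor}\label{cSharp}
Let $s>1$, $1\le r<d$ and $\frac1{2s+d}<\beta<\frac1{2s+r}$. For $n$ large (depending also on $\beta$) there is a set $\Z$ of $d$ probes, of norm at most $n^{-\beta}$, with the following property. Every $(n,T)$-procedure with $T\le n^{(\beta(2s+d)-1)/\alpha}$ has maximal risk at least $cn^{-\beta s}$ over
$\{f\in\mathcal F_r:\kappa_\Z(f)\ge cn^{-\beta(s-1)}\}$.
\end{cor}

\section{Examples}\label{sEx}
We illustrate the exponents; no simulation is reported.

Let $f(x,y)=g(y-\langle\beta,x\rangle)$, where $g$ has smoothness $2$, $f$ is not constant on $\U$, and $\beta\in\R^9$ has no zero entry. All $d=10$ coordinates are relevant, so the bounds of \cite{N18,NLR} give at best $n^{-1/7}$. Corollary~\ref{cFixed}(i) gives $n^{-2/5}$ in linear time.

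Now take $d=10$, $r=s=2$ and $T=n^\tau$, with no condition on the strength. By Theorem~\ref{tTrade} the optimal exponent of $1/n$ is
\[
\min\Big\{\frac17+\frac\tau8,\ \frac14+\frac\tau{32},\ \frac13\Big\}.
\]
It equals $2/7$ at $\tau=8/7$ and reaches $1/3$ at $\tau=8/3$. At $\tau=8/7$, the bound obtained by trying all subspaces of a net (Case 1 in the proof of Proposition~\ref{pTube}) has only the exponent $11/49$.

\section{Proofs}\label{sProofs}
\subsection{Outlines of the proofs}
Lemma~\ref{lFit} controls one local fit. From it we deduce that Steps 1 and 2 find $V$ (Proposition~\ref{pRot}) and that Step 3 then has the oracle rate (Proposition~\ref{pLast}). This gives Theorem~\ref{tFast}.

The lower bounds rest on Lemma~\ref{lRidge}, which says that one query correlates with a thin ridge for few orientations only. For the upper bound in Theorem~\ref{tTrade}, we write $f(0)$ approximately as the mass of a signed measure carried by a tube around $V$ in the frequency domain. Proposition~\ref{pTube} estimates this mass.

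\subsection{Intermediate results}
\begin{lem}[Local fit]\label{lFit}
There is $M=M(d,p)$ for which the following holds under Assumptions~\ref{A1}--\ref{A3} with $s\le p$. Suppose that $|z|+\sqrt d\|A\|\le\rho$ and $\|P_VA\|\le h$, that the block has $N$ observations, and that $1\le t\le cN\det A$. With probability at least $1-Ce^{-t}$,
\[
|\hat f(z,A)-f(z)|\le C\Big(h^s+\sqrt{t/(N\det A)}\Big),
\]
and, if $s>1$, $|A(\hat\nabla(z,A)-\nabla f(z))|$ obeys the same bound. The constants do not depend on $s$. The bounds hold surely if the empirical means are replaced by the answers given to an $(n,T)$-procedure with $n\ge N$.
\end{lem}

\begin{prop}[Orientation]\label{pRot}
Under the hypotheses of Theorem~\ref{tFast}, with probability at least $1-e^{-(\log n)^2/2}$,
\begin{equation}\label{eGood}
\hat r=\dim\hat V=r\quad\text{and}\quad\|P_{\hat V}-P_V\|\le n^{-1/(2s+r)}.
\end{equation}
\end{prop}

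\begin{prop}[Last step]\label{pLast}
Let Assumptions~\ref{A1}--\ref{A3} hold with $1\le s\le p$. Let $\hat V$ be computed from the first half of the sample and satisfy \eqref{eGood} with probability at least $1-e^{-(\log n)^2/2}$. Then the output of Step 3 satisfies \eqref{eA}--\eqref{eDev}.
\end{prop}

Let $\Sph$ be the unit sphere of $\R^d$ and $\sigma_V$ the uniform probability on $\Sph\cap V$. The sphere and the Grassmannians carry their invariant probabilities. Fix a smooth probability density $\varpi$ with compact support in $(1,2)$, and define the ridge
\[
\phi_V(z)=\int_1^2\!\!\int\cos(t\langle u,z\rangle)\,d\sigma_V(u)\,\varpi(t)\,dt .
\]
Then $\phi_V(z)=\phi_V(P_Vz)$, $\phi_V(0)=1$ and $\|D^j\phi_V\|\le2^j$. On $V$ it is the Fourier transform of a fixed smooth radial function with compact support. Hence
\begin{equation}\label{eDecay}
|\phi_V(z)|\le C(1+|P_Vz|)^{-d-1}.
\end{equation}

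\begin{lem}[Correlation with ridges]\label{lRidge}
Let $1\le r<d$ and $0<h\le1$. Let $g$ be bounded and supported in the unit ball. For $V$ of dimension $r$ put $\mathcal I(V)=\int g(z)\phi_V(z/h)\,dz$. Then
\[
\|\mathcal I\|_{2/\alpha}\le Ch^{d/2}\|g\|_2,\qquad
\|\mathcal I\|_{2(d-r)}\le Ch^{r}\|g\|_2\ \text{ if }2r<d,\qquad
\sup_V|\mathcal I(V)|\le Ch^{r/2}\|g\|_2 .
\]
\end{lem}

In the last two statements, $\nu$ is an unknown finite signed measure on $\R^d$. A \emph{set query} submits a Borel set $\Omega$ and receives $\nu(\Omega)$ up to an error of at most $\eta|\Omega|^{1/2}$, where $\eta$ is known.

\begin{lem}[Elimination]\label{lElim}
Let $\Omega_1,\dots,\Omega_K$ be subsets of a set $S$, each of volume at most $v$. If the restriction of $\nu$ to $S$ is carried by one of them, then $3K$ set queries of the forms $\Omega_i$ and $\Omega_i\setminus\Omega_j$ determine $\nu(S)$ within $7\eta\sqrt v$.
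\end{lem}

\begin{prop}[Mass of a hidden tube]\label{pTube}
Let $1\le r<d$, $1\le R\le n$, $T\ge1$ and
\[
\mathcal E(R,T)=R^dT^{-\alpha}+\ind_{\{2r<d\}}R^{2r}T^{-1/(d-r)}+R^r .
\]
Suppose that $\nu$ is carried by $\{\xi:|\xi|\le R,\ \dist(\xi,V)\le1\}$ for an unknown $V$ of dimension $r$. For $n$ large, a randomised algorithm with at most $CT(\log n)^5$ set queries finds $\nu(\R^d)$ within $C\eta(\log n)^2\mathcal E(R,T)^{1/2}$, with probability at least $1-e^{-(\log n)^2}$. The sets queried have volume at most $C\mathcal E(R,T)$. They belong to a family of at most $n^C$ sets which depends on the random draws but not on the answers.
\end{prop}

\subsection{Proofs of the theorems and corollaries}
\subsubsection{Proof of Theorem~\ref{tFast} and Corollary~\ref{cFixed}}
The theorem is the combination of Propositions~\ref{pRot} and~\ref{pLast}. We prove the corollary.

(i) Let $V$ be the span of $\nabla f(\U)$. The derivative of $f$ vanishes along the segment from $P_Vz$ to $z$, so Assumption~\ref{A2} holds. Fix a dense sequence in the interior of $\U$. Let $\Z$ consist of those of its first $\lfloor\log n\rfloor$ terms whose norm is at most $\rho-\sqrt d/\log n$, and take $\lambda=1/\log n$. Since $\nabla f$ is continuous, its values at finitely many terms span $V$. So $\kappa_\Z(f)$ is bounded away from zero for large $n$, and Theorem~\ref{tFast} applies.

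(ii) Fix a finite set $\mathcal G$ on which no nonzero polynomial of degree less than $p$ vanishes identically. Take $\Z=\mathcal G/\log n$ and $\lambda=(\log n)^{-p}$. Let $P$ be the Taylor polynomial. By compactness, for every unit $e\in V$ the polynomial $\partial_eP$ has a coefficient of modulus at least $c$. Equivalence of norms gives $\max_\Z|\partial_eP|\ge c(\log n)^{1-p}$. As $\nabla(f-P)(z)=o(|z|^{p-1})$, we have $\kappa_\Z(f)\ge2\lambda$ for large $n$. Assumption~\ref{A3} holds with $s=p$ on a small ball, so Theorem~\ref{tFast} applies.

(iii) Let $\varepsilon=1/\log n$ and let $(e_j)$ be the canonical basis. From the first half of the sample compute
\[
\Delta_j=\sum_{i=0}^p(-1)^{p-i}\binom pi\hat f\big(i\varepsilon e_j,\,n^{-1/(2d)}I\big).
\]
Let $\hat V$ be spanned by the $e_j$ with $|\Delta_j|>\varepsilon^{p+1}$. By Lemma~\ref{lFit} with $t=(\log n)^2$, all these fits have error at most $n^{-c}$, with probability at least $1-Ce^{-(\log n)^2}$. The exact finite difference is $0$ for an irrelevant coordinate, and $(\partial_j^pf(0)+o(1))\varepsilon^p$ for a relevant one. On this event $\hat V$ is therefore the span of the relevant axes, and Proposition~\ref{pLast} applies. The cost is still $O(n)$.\qed

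\subsubsection{Proof of the lower bound in Theorem~\ref{tTrade} and of Corollary~\ref{cSharp}}
Let $f_0(x,\cdot)$ be the uniform density on a fixed cube containing $[-4,4]^{d_2}$, large enough for its value $c_0$ to be at most $L/2$. For $0<h\le1$ put $\Phi_V(z)=\ind_\U(z)\phi_V(z/h)$ and
\[
f_V^\pm(z)=f_0(z)\pm\varepsilon h^s\big(\Phi_V(z)-\Phi_V(z-3e_d)\big).
\]
The shift acts on a coordinate of $y$, so $\int f_V^\pm(x,y)\,dy=1$ for every $x$. The shifted term vanishes on $\U$. For a small constant $\varepsilon$, the bounds on $D^j\phi_V$ give $f_V^\pm\in\mathcal F_r$ and $f_V^\pm\ge f_0/2$. Also $f_V^+(0)-f_V^-(0)=2\varepsilon h^s$.

For a query $g$, put $\tilde g(z)=\ind_\U(z)f_X(x)(g(z)-g(z+3e_d))$. Let $\mathcal I$ be associated with $\tilde g$ as in Lemma~\ref{lRidge}. Indexing moments by the law, we have
\[
\E_V^\pm g-\E_0g=\pm\varepsilon h^s\mathcal I(V),\qquad
\|\tilde g\|_2^2\le\frac2{\delta c_0}\Var_0g\le\frac4{\delta c_0}\Var_V^\pm g .
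\]
The last inequality follows from $f_V^\pm\ge f_0/2$ and $\Var g=\min_t\E(g-t)^2$. So $\E_0g$ is an admissible answer under both $f_V^+$ and $f_V^-$, unless
\[
|\mathcal I(V)|>c\,\|\tilde g\|_2\big/(\varepsilon h^s\sqrt n).
\]
Call such a $V$ \emph{exposed} by $g$. By Lemma~\ref{lRidge} and Markov's inequality, the exposed subspaces have probability at most
\begin{equation}\label{eExposed}
(C\varepsilon^2nh^{2s+d})^{1/\alpha},\qquad\text{and at most}\quad(C\varepsilon^2nh^{2s+2r})^{d-r}\ \text{ if }2r<d .
\end{equation}
There are none if $C\varepsilon^2nh^{2s+r}\le1$. The constants here do not depend on $\varepsilon$.

Take $h=h(n,T)$. According to which term attains the maximum in \eqref{eh}, we have $nh^{2s+d}=T^{-\alpha}$, or $2r<d$ and $nh^{2s+2r}=T^{-1/(d-r)}$, or $nh^{2s+r}=1$. In each case, for $\varepsilon$ small, a query exposes a set of probability at most $1/(2T)$.

Answer $\E_0g$ whenever this is admissible, and the true mean otherwise. Fix the random draws of the procedure, and consider the queries it makes when every answer is $\E_0g$. With probability at least $1/2$, a uniform $V$ is exposed by none of them. The output is then the same under $f_V^+$ and $f_V^-$. Averaging over $V$, the sign and the draws gives a mean absolute error of at least $\varepsilon h^s/2$. This is the lower bound.

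For Corollary~\ref{cSharp}, take $h=n^{-\beta}$. Then $nh^{2s+d}\le T^{-\alpha}$, so the first bound in \eqref{eExposed} again gives the risk $\varepsilon h^s/2$ over the functions $f_V^\pm$. It remains to bound their strength. The Hessian of $\phi_V$ at $0$ is $-c_2P_V$, where $c_2=r^{-1}\int t^2\varpi(t)\,dt$. For a unit $e\in V$ we thus have
\[
\partial_e\phi_V(c_1e_j)=-c_1c_2\langle e,e_j\rangle+O(c_1^2),
\]
and $|\langle e,e_j\rangle|\ge d^{-1/2}$ for some $j$. With $c_1$ small and $\Z=\{c_1he_j:1\le j\le d\}$, this gives $\kappa_\Z(f_V^\pm)\ge ch^{s-1}$ for every $V$.\qed

\subsubsection{Proof of the upper bound in Theorem~\ref{tTrade}}
Let $h=h(n,T)$. By \eqref{eh},
\begin{equation}\label{eBalance}
n^{-1}\le h\le n^{-1/(2s+d)},\qquad\mathcal E(1/h,T)\le3nh^{2s}.
\end{equation}
Let $\chi(z)=\exp(1-(1-|z|^2/\rho^2)^{-1})$ for $|z|<\rho$, and $\chi=0$ elsewhere. This standard bump is of Gevrey order two: $\|\partial_e^j\chi\|_\infty\le C^{j+1}(j!)^2$ for all $j$ and all unit $e$. Put $F=\chi f$ and $\widehat F(\xi)=\int F(z)e^{-i\langle\xi,z\rangle}dz$.

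If $e\perp V$, then $\partial_e^jF=f\,\partial_e^j\chi$. Integration by parts gives $\dist(\xi,V)^j|\widehat F(\xi)|\le C^{j+1}(j!)^2$. With $b=(\log n)^3$ and $j=\lfloor c\sqrt b\rfloor$ we obtain
\begin{equation}\label{eTail}
|\widehat F(\xi)|\le Ce^{-c(\log n)^{3/2}}\qquad\text{if }\dist(\xi,V)>b .
\end{equation}
Let $\vartheta:\R^d\to[0,1]$ be smooth, even, supported in the unit ball and equal to $1$ near $0$. Define
\begin{align*}
\nu(\Omega)&=(2\pi)^{-d}\int_{b\Omega}\ind_{\{\dist(\xi,V)\le b\}}\,\vartheta(h\xi)\operatorname{Re}\widehat F(\xi)\,d\xi,\\
g_\Omega(z)&=\frac{\chi(z)}{f_X(x)}\,(2\pi)^{-d}\int_{b\Omega}\vartheta(h\xi)\cos\langle\xi,z\rangle\,d\xi\qquad(g_\Omega=0\text{ outside }\U).
\end{align*}
The measure $\nu$ satisfies the hypothesis of Proposition~\ref{pTube} with $R=1/(bh)$. The inverse Fourier transform of $\vartheta$ is a Schwartz kernel of integral one whose other moments all vanish, and $F$ is $s$-H\"older on $\R^d$. Hence $(2\pi)^{-d}\int\vartheta(h\xi)\widehat F(\xi)\,d\xi=f(0)+O(h^s)$. Together with \eqref{eTail}, this gives
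\[
|\nu(\R^d)-f(0)|\le Ch^s .
\]
By \eqref{eTail}, Plancherel's identity and a direct bound, respectively,
\[
|\E g_\Omega(W)-\nu(\Omega)|\le\sqrt{|b\Omega|/n},\qquad\E g_\Omega(W)^2\le C|b\Omega|,\qquad\|g_\Omega\|_\infty\le C|b\Omega| .
\]
Submitting $g_\Omega$ is therefore a set query with $\eta=Cb^{d/2}n^{-1/2}\log n$.

Put $T'=T/(C(\log n)^5)$. If $T'\ge1$, run the algorithm of Proposition~\ref{pTube} with $T'$. It makes at most $T$ queries. Since $\alpha\le1$, \eqref{eBalance} gives $\mathcal E(R,T')\le C(\log n)^5nh^{2s}$. If $T'<1$, query the ball of radius $R$ once. Its volume is at most $Ch^{-d}\le CT^\alpha nh^{2s}\le C(\log n)^5nh^{2s}$. In both cases the error is at most $(\log n)^Ch^s$, with probability at least $1-e^{-(\log n)^2}$. Clipping the output to $[0,L]$ gives the bound on the risk.

Finally, let the answers be empirical means. Condition on the random draws, and consider the at most $n^C$ sets of the family that obey the volume bound. They satisfy $|b\Omega|\le(\log n)^Cnh^{2s}\le n/(\log n)^2$. By Bernstein's inequality and a union bound, all their answers are within $\eta|\Omega|^{1/2}$ of $\nu(\Omega)$, except with probability $2n^Ce^{-(\log n)^2}$. On this event the run coincides with the run in which any inadmissible answer is replaced by $\nu(\Omega)$, to which the proposition applies. Stopping after $T$ queries in any case and clipping, we get the same bound on the risk.\qed

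\subsection{Proofs of the propositions and the lemmas}
\subsubsection{Proof of Lemma~\ref{lFit}}
The matrix $O=A^{-1}\Lambda$ is orthogonal. Hence $z+\Lambda[-1,1]^d\subset\U$, $v_1v_2=\det A$ and $v_2\le1$. Put $F(u)=f(z+\Lambda u)$. The conditional density of $U'$ given $U$ is $v_2F$. With $\pi_Q=\PP(U\in Q)$, the assumptions give
\[
\pi_Q\ge cv_1,\qquad\PP(U\in Q,\ U'\in[-1,1]^{d_2})\le C\pi_Qv_2 .
\]
Let $\mu$ be the average over $Q$ of $\mathrm{Law}(U\mid U\in Q)\otimes\mathrm{Unif}[-1,1]^{d_2}$. Replacing each empirical mean in $\hat\Gamma$ and $\hat B$, including $N_Q/N$, by its expectation gives
\[
\Gamma=\int\psi\psi^\top d\mu,\qquad B=\int\psi F\,d\mu .
\]
Let $P$ be a polynomial of degree less than $p$ with mean square one on the cube. Then $P^2$ is $C_{d,p}$-Lipschitz there. Since $\mu$ and the uniform law give the same mass to each $Q$, we have $|\int P^2d\mu-1|\le C'_{d,p}/M$. We fix $M\ge2C'_{d,p}$. Then $\|\Gamma^{-1}\|\le C$, whatever the design.

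We have $F(u)=f(P_Vz+P_V\Lambda u)$, and $|P_V\Lambda u|\le\sqrt d\,h$ on the cube. So the Taylor polynomial $\psi^\top\beta_0$ of $F$ at $0$, of degree $s_0<p$, is within $Ch^s$ of $F$. It follows that $|\Gamma^{-1}B-\beta_0|\le Ch^s$.

Put $\zeta=\sqrt{t/(N\det A)}$, which is small by hypothesis. We use Bernstein's inequality and $N\pi_Q\ge N\pi_Qv_2\ge cN\det A$. With probability at least $1-Ce^{-t}$, for every $Q$, the frequency $N_Q/N$ and the means entering $\hat\Gamma$ have errors at most $C\pi_Q\zeta$, and the means of $\psi\ind_{Q\times[-1,1]^{d_2}}$ have errors at most $C\pi_Qv_2\zeta$. The same bounds hold for answers in the query model. They imply $\|\hat\Gamma-\Gamma\|+|\hat B-B|\le C\zeta$. As $|B|\le C$, we get
\[
|\hat\Gamma^{-1}\hat B-\beta_0|\le C(h^s+\zeta).
\]
The constant coefficient gives the first claim, since clipping does no harm when $n\ge L$. The linear coefficients give the second, because $A(\hat\nabla(z,A)-\nabla f(z))=O(\nabla\hat P(0)-\nabla F(0))$.\qed

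\subsubsection{Proof of Proposition~\ref{pRot}}
We apply Lemma~\ref{lFit} with $t=(\log n)^2$ to $O(\log n)$ fits, each time conditionally on the earlier blocks. The total probability of failure is at most $e^{-(\log n)^2/2}$, and we argue outside this event. By \eqref{eLambda} and $n'\ge cn/\log n$, for $n$ large,
\[
h_0\le n^{-1/(2s+d)},\qquad h_0^{s-1}\le\lambda/(\log n)^3 .
\]
Below, $\varepsilon_n$ denotes $C/\sqrt{\log n}$.

\emph{Step 1.} Each estimated gradient has error at most $C(h_0^{s-1}+\lambda/\sqrt{\log n})\le\varepsilon_n\lambda$. Consider the triangular Gram--Schmidt factor of the matrix of the chosen vectors. Its diagonal entries exceed $\lambda$. Since the farthest vector is chosen each time, no entry exceeds the diagonal entry of its row in modulus. The factor is thus a diagonal matrix with entries above $\lambda$, times a unit triangular matrix with entries in $[-1,1]$. Its least singular value is therefore at least $c\lambda$.

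The true gradients lie in $V$ and are within $\varepsilon_n\lambda$ of the estimated ones, so $\hat r\le r$. If $\hat r<r$, some unit $e\in V$ is orthogonal to $V_0$. The estimated gradient at some probe then has a component at least $2\lambda-\varepsilon_n\lambda>\lambda$ in modulus along $e$. This contradicts the stopping rule. Hence $\hat r=r$.

If $r\in\{0,d\}$ the proof is complete. Otherwise, we have also shown that $G=(\nabla f(z_1),\dots,\nabla f(z_r))$ has least singular value at least $c\lambda$.

\emph{Step 2.} Let $k_*$ be the first $k$ with $2^{-k}\le n^{-1/(2s+r)}/5$. For $n$ large, $k_*\le J$. We claim that
\begin{equation}\label{eVol}
n'h_k^{r+2}\ell_k^{d-r}\lambda^2\ge(\log n)^3\qquad(k<k_*).
\end{equation}
If $\ell_k=2^kh_0$, then $h_k=h_0\le\ell_k$, and this follows from the definition of $h_0$. Otherwise $\ell_k=1/\log n$ and $h_k\ge n^{-1/(2s+r)}/(5\log n)$. The left side is then at least $(\log n)^{-C}n^{\frac{2s-2}{2s+r}-\frac{2s-2}{2s+d}}$, and the power of $n$ is positive.

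We now show by induction that $\|P_{V_k}-P_V\|\le2^{-k}$ for $k\le k_*$. This is trivial for $k=0$. Suppose it holds for some $k<k_*$. Then $\|P_VA_k\|\le h_k+2^{-k}\ell_k=2h_k$. Let $G+E$ be the matrix of the new gradient estimates. Lemma~\ref{lFit}, \eqref{eVol} and $h_k\le h_0$ give $\|A_kE\|\le\varepsilon_n\lambda h_k$. Hence
\[
\|P_{V_k}E\|\le\varepsilon_n\lambda,\qquad\|P_{V_k^\perp}E\|\le2^{-k}\varepsilon_n\lambda .
\]
So $G+E$ has least singular value at least $c\lambda$, and
\[
\|P_{V^\perp}(G+E)\|=\|P_{V^\perp}E\|\le\|P_{V^\perp}P_{V_k}\|\,\|P_{V_k}E\|+\|P_{V_k^\perp}E\|\le2^{1-k}\varepsilon_n\lambda .
\]
Thus $\dim V'=r$ and $\|P_{V'}-P_V\|=\|P_{V^\perp}P_{V'}\|\le C\varepsilon_n2^{-k}\le2^{-k-1}$. The update is accepted, which completes the induction.

The later updates move the projection by at most $\sum_{k\ge k_*}2^{1-k}$ in total, whatever the data. Hence $\|P_{\hat V}-P_V\|\le5\cdot2^{-k_*}\le n^{-1/(2s+r)}$.\qed

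\subsubsection{Proof of Proposition~\ref{pLast}}
The output lies in $[0,n]$, so the complement of \eqref{eGood} contributes negligibly. We condition on a $\hat V$ satisfying \eqref{eGood} and put $\Delta_j=|\hat f_j-f(0)|$. Projection on an interval gives
$|\tilde f_j-f(0)|\le\max\{|\tilde f_{j-1}-f(0)|,(\Delta_j-\tau_j)_+\}$. Hence, for every $j_*\le J'$,
\begin{equation}\label{eChain}
|\hat f-f(0)|\le\Delta_{j_*}+\tau_{j_*}+\sum_{j>j_*}(\Delta_j-\tau_j)_+ .
\end{equation}

\emph{Version (A).} Let $j_*$ be the first $j$ with $2^{-j}\sqrt d\le\rho$. For $j\ge j_*$, Lemma~\ref{lFit} applies with $\|P_VA_j'\|\le2h$ and $N\det A_j'\ge c2^{-j(d+1)}h^{-2s}$. Integrate its tail bound over $1\le t\le(\log n)^2$, and use $\Delta_j\le n$ on the remaining event. This gives
\[
\|\Delta_j\|_{\mathbb L^{3q}}\le C2^{j(d+1)/2}h^s .
\]
Since $(\Delta_j-\tau_j)_+\le\Delta_j^3/\tau_j^2$, we get $\|(\Delta_j-\tau_j)_+\|_{\mathbb L^q}\le C2^{-j(d+1)/2}h^s$. Summing in \eqref{eChain} proves \eqref{eA}.

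With $h=(\log n/n)^{1/(2s+r)}$, take $t=(q+1)\log n$. Except with probability $CJ'n^{-q-1}$, we have $\Delta_j\le C2^{j(d+1)/2}h^s$ for all $j\ge j_*$. This is at most $\tau_j$ from some constant index on. Applying \eqref{eChain} at that index proves \eqref{eDev}.

\emph{Version (B).} Let $h=(\log n/n)^{1/(2s+r)}$, and let $j_*$ be the first $j$ with $2^{-j}\le h$. For $n$ large, $j_*\le J'$. For $j\ge j_*$ we have
\[
\|P_VA_j'\|\le2h,\qquad N\det A_j'\ge cn2^{-jr},\qquad h^s\le(2^{jr}\log n/n)^{1/2}.
\]
Apply Lemma~\ref{lFit} with $t=(2q+1)\log n$. If $a$ is large enough, then $\Delta_j\le\tau_j$ for all $j_*\le j\le J'$, except with probability $n^{-2q}$. By \eqref{eChain}, the risk is at most $2\tau_{j_*}+1/n\le Ch^s$.\qed

\subsubsection{Proof of Lemma~\ref{lRidge}}
We use the Busemann--Straus--Grinberg inequality for bounded Borel sets (\cite{Gar}; it is also \cite[Theorem 1.2]{DPP} applied to an indicator). Let $\omega_k$ be the volume of the unit ball of $\R^k$. For $1\le k<d$ and a bounded Borel set $\mathcal K\subset\R^d$,
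\[
\int\mathrm{vol}_k(\mathcal K\cap E)^d\,dE\le\omega_k^d\,\omega_d^{-k}\,|\mathcal K|^k ,
\]
where $E$ ranges over the subspaces of dimension $k$.

Put $\mathcal R_kG(E)=\int G\,d\sigma_E$. The choice $\mathcal K=\{tu:u\in\Sph,\ 0\le t\le|G(u)|^{1/k}\}$ gives $\|\mathcal R_kG\|_d\le\|G\|_{d/k}$. The operator $\mathcal R_k$ is also a contraction for the $L^1$ norms and for the $L^\infty$ norms. Riesz--Thorin interpolation, with $L^\infty$ in the first case and $L^1$ in the second, yields
\begin{equation}\label{eRadon}
\|\mathcal R_kG\|_{2k}\le\|G\|_2\quad\text{if }2k\ge d,\qquad
\|\mathcal R_kG\|_{\frac{2(d-k)}{d-2k+1}}\le\|G\|_2\quad\text{if }2k\le d .
\end{equation}
For $k=r$, the exponent on the left is $2/\alpha$ in both cases.

\emph{First bound.} By the definition of $\phi_V$, $\mathcal I=\mathcal R_rG$ with $G(u)=\int_1^2\operatorname{Re}\widehat g(tu/h)\varpi(t)\,dt$. The Cauchy--Schwarz inequality, polar coordinates and Plancherel's identity give $\|G\|_2^2\le Ch^d\|g\|_2^2$. Now apply \eqref{eRadon}.

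\emph{Second bound.} Let $k=d-r>d/2$ and $\varphi(z)=h^{-d}(1+|z|/h)^{-d-1}$. Let $|z|\le1$. Keeping only the points $z'$ within $h$ of $P_{V^\perp}z$, and using \eqref{eDecay}, we find
\[
\int_{z'\in V^\perp,\,|z'|\le2}\varphi(z'-z)\,dz'\ge ch^{-r}(1+|P_Vz|/h)^{-d-1}\ge ch^{-r}|\phi_V(z/h)| .
\]
Put $H=|g|\star\varphi$, so that $\|H\|_2\le C\|g\|_2$. Multiplying by $|g(z)|$ and integrating gives
\[
|\mathcal I(V)|\le Ch^r\,\mathcal R_kG(V^\perp),\qquad G(u)=\int_0^2H(tu)t^{k-1}dt .
\]
We have $G(u)^2\le\int_0^2H(tu)^2t^{d-1}dt\int_0^2t^{2k-d-1}dt$, and the last integral is finite because $2k>d$. Hence $\|G\|_2\le C\|g\|_2$. The first case of \eqref{eRadon} gives the bound.

\emph{Third bound.} By \eqref{eDecay}, $\int_{|z|\le1}\phi_V(z/h)^2dz\le Ch^r$. Apply the Cauchy--Schwarz inequality.\qed

\subsubsection{Proof of Lemma~\ref{lElim}}
Put $\epsilon=\eta\sqrt v$ and let $a_i$ be the answer for $\Omega_i$. While two remaining indices satisfy $|a_i-a_j|>6\epsilon$, query $\Omega_i\setminus\Omega_j$ and $\Omega_j\setminus\Omega_i$. Their masses differ by more than $4\epsilon$, so one of the two answers exceeds $\epsilon$ in modulus. Suppose it is the answer for $\Omega_i\setminus\Omega_j$. Then $\nu(\Omega_i\setminus\Omega_j)\ne0$, so $\Omega_j$ does not carry the restriction of $\nu$ to $S$, and we delete $j$.

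A correct index is never deleted, and there are fewer than $K$ deletions. At the end, any remaining $a_i$ is within $6\epsilon$ of the answer for a correct index. It is therefore within $7\epsilon$ of $\nu(S)$.\qed

\subsubsection{Proof of Proposition~\ref{pTube}}
\paragraph{Case 1: $r=1$ or $2r\ge d$.}
Let $\theta=\max\{T^{-1/(r(d-r))},1/R\}$. The Grassmannian is a compact manifold of dimension $r(d-r)$. It therefore has a $\theta$-net $(V_i)$, for the distance $\|P_V-P_{V'}\|$, with at most $C\theta^{-r(d-r)}\le CT$ elements. One of the sets $\{|\xi|\le R,\ \dist(\xi,V_i)\le2\theta R\}$ carries $\nu$. Their volumes are at most $CR^d\theta^{d-r}\le C(R^dT^{-1/r}+R^r)$. Since $\alpha=1/r$, Lemma~\ref{lElim} gives the result.

\paragraph{Case 2: $1<r<d/2$.}
Let $\gamma_0\le1/16$ be a small negative power of two, depending only on $d$. The ball of radius $1/\gamma_0$ takes one query. We treat separately each of the $O(\log n)$ shells $\{D/2<|\xi|\le D\}$, where $D$ is a power of two and $2/\gamma_0\le D\le2R$. For such a shell define $\theta$ and $\gamma$ by
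\[
\theta=\max\{\gamma_0T^{-1/(d-r)},1/D\},\qquad\gamma^{r-1}=\min\{\gamma_0^{r-1},\ \theta^rT^{1/(d-r)}/\gamma_0\}.
\]
Then $1/D\le\theta\le\gamma\le\gamma_0$, and
\begin{equation}\label{ePar}
(\gamma^{r-1}\theta^{-r})^{d-r}\le CT,\qquad D^d\theta^{d-r}\gamma^{1-r}\le C\mathcal E(R,T).
\end{equation}
The first inequality is immediate. For the second, if $\theta>1/D$, then $\gamma=\theta$ and the left side is $D^d\theta^{d-2r+1}\le D^dT^{-\alpha}$. If $\theta=1/D$, it is $D^r\gamma^{1-r}\le C(D^r+D^{2r}T^{-1/(d-r)})$.

\medskip\noindent\emph{(a) Sectors.}
Let $\mathcal N$ be a maximal $\gamma$-separated subset of $\Sph$. It has $N\asymp\gamma^{1-d}$ points. Split the shell into sectors $S_u$, $u\in\mathcal N$, according to the point of $\mathcal N$ nearest to $\xi/|\xi|$. Call $u$ \emph{charged} if $S_u$ meets the tube $\{\dist(\cdot,V)\le1\}$. A charged point satisfies $\dist(u,V)\le\gamma+2/D\le3\gamma$.

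By comparison of areas, there is a known integer $k\asymp\gamma^{1-r}$ such that at most $k$ points of $\mathcal N$ lie within $9\gamma$ of $V$. Since $k^2/N\le C_d\gamma^{d-2r+1}$, we can choose $\gamma_0$ so that
\begin{equation}\label{ek}
k^2\le N/2 .
\end{equation}

\noindent\emph{(b) The mass of one sector.}
For a large constant $C_1$, put
\[
\epsilon=C_1\eta\,(D^d\gamma^{r-1}\theta^{d-r})^{1/2},\qquad m_0=(\gamma/\theta)^{(d-r)/2},\qquad K=m_0^{2r}.
\]
By \eqref{ePar},
\begin{equation}\label{eCost}
KN/k\le CT,\qquad k\epsilon\le C\eta\,\mathcal E(R,T)^{1/2}.
\end{equation}
As $|S_u|\le CD^d\gamma^{d-1}$, we have $\eta|S_u|^{1/2}\le m_0\epsilon$. We claim that, \emph{for $1\le m\le m_0$, the mass $\nu(S_u)$ can be found within $m\epsilon$ with at most $CK/m$ queries.}

Let $\theta'=\theta m^{2/(d-r)}\in[\theta,\gamma]$. Let $\pi(\xi)=\xi/\langle\xi,u\rangle$ be the central projection on the hyperplane $u+u^\perp$. It maps $S_u$ into the ball of centre $u$ and radius $2\gamma$. It is $(C/D)$-Lipschitz on the convex set $\{|\xi|\le D,\ \langle\xi,u\rangle\ge D/4\}$. This set contains $\xi$ and $P_V\xi$ whenever $\xi\in S_u$ lies in the tube. For such $\xi$, the point $\pi(\xi)$ is therefore within $C/D\le C\theta'$ of $V\cap(u+u^\perp)$, which is an affine plane of dimension $r-1$.

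The affine $(r-1)$-planes of $\R^{d-1}$ form a manifold of dimension $r(d-r)$, and those meeting a closed ball form a compact subset of it. After rescaling by $\gamma$, we obtain $C(\gamma/\theta')^{r(d-r)}$ planes $\Pi_i$ that approximate every such plane within $\theta'$ on the ball of centre $u$ and radius $C\gamma$. One of the sets $\{\xi\in S_u:\dist(\pi(\xi),\Pi_i)\le C\theta'\}$ then carries the restriction of $\nu$ to $S_u$. (If $u$ is not charged, they all do.) Their volumes are at most $CD^d\gamma^{r-1}\theta'^{\,d-r}$, and their number is at most $C(m_0/m)^{2r}\le CK/m$. Lemma~\ref{lElim} proves the claim.

\medskip\noindent\emph{(c) The search.}
We maintain a symmetric convex body $\mathcal C$, initially the ball of centre $0$ and radius $\gamma$, and put $\mathcal S=\mathcal N\cap3\mathcal C$. A \emph{round} tries to find a charged point outside $\mathcal S$. For each power of two $m$ with $1\le m\le k$, it makes
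\[
\big\lceil8\min(m,m_0)\,(N/k)(\log n)^2\big\rceil
\]
independent trials of the following kind, and it stops at the first point found.
\begin{itemize}
\item If $m\le m_0$, draw $u$ uniformly from $\mathcal N$. If $u\notin\mathcal S$, estimate $\nu(S_u)$ within $m\epsilon$ by (b). If the estimate exceeds $m\epsilon$ in modulus, then $u$ is charged, and it is the point found.
\item If $m>m_0$, draw $l=\lceil m/m_0\rceil\le k$ independent uniform points of $\mathcal N$. If none lies in $\mathcal S$, query the union of their sectors. The error is at most $lm_0\epsilon\le2m\epsilon$. If the answer exceeds $6m\epsilon$ in modulus, the mass of the union exceeds $2lm_0\epsilon$ in modulus. In that case query the sectors one by one. Some answer exceeds $m_0\epsilon$ in modulus. The corresponding point is charged, and it is the point found.
\end{itemize}
If a round finds $u$, we replace $\mathcal C$ by the convex hull of $\mathcal C\cup\{u,-u\}$ and start a new round. If it finds nothing, we estimate $\nu(S_u)$ within $\epsilon$ for each $u\in\mathcal S$, by (b), and return the sum.

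\medskip\noindent\emph{(d) Cost.}
Only charged points are added. So $\mathcal C$ stays in the unit ball and within $3\gamma$ of $V$. Hence $\mathcal S$ lies within $9\gamma$ of $V$ and has at most $k$ points.

If $u\notin3\mathcal C$, the set $(u+\mathcal C)/2$ is disjoint from $\mathcal C$ and lies in the new hull. Each successful round thus multiplies $|\mathcal C|$ by at least $1+2^{-d}$. Since $\gamma\ge1/(2n)$, there are $O(\log n)$ rounds.

Each round has $O(\log n)$ values of $m$. Each value costs at most $CK(N/k)(\log n)^2$ queries, because $m_0\le K$ and $l\le k\le N/k$. The final sum costs $CkK\le CKN/k$ queries. By \eqref{eCost}, all shells together cost at most $CT(\log n)^5$ queries.

Every set queried in a shell satisfies $\eta|\Omega|^{1/2}\le2k\epsilon$, so $|\Omega|\le C\mathcal E(R,T)$. It is a sector, one of the polynomially many sets used in (b), or one of the polynomially many unions determined by the draws. This gives the last assertion of the proposition.

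\medskip\noindent\emph{(e) Accuracy.}
Suppose that, at the start of a round,
\begin{equation}\label{eRes}
\sum_{u\notin\mathcal S}|\nu(S_u)|>8k\epsilon(1+\log k).
\end{equation}
At most $k$ terms are nonzero, and $\sum_{j\le k}1/j\le1+\log k$. So for some $j\le k$ the $j$-th largest term exceeds $8k\epsilon/j$. Let $m$ be the power of two with $m\le k/j<2m$. Then more than $k/(2m)$ points $u\notin\mathcal S$ satisfy $|\nu(S_u)|>8m\epsilon$. Call them \emph{heavy}.

If $m\le m_0$, a trial succeeds whenever it draws a heavy point. This has probability at least $k/(2mN)$. If $m>m_0$, a trial succeeds whenever one draw is heavy and the others are farther than $9\gamma$ from $V$. By \eqref{ek}, this has probability at least
\[
l\,\frac k{2mN}\Big(1-\frac kN\Big)^{l-1}\ge\frac k{4m_0N}.
\]
These events force success for all admissible answers. So, given the past, a round that starts under \eqref{eRes} finds nothing with probability at most $e^{-2(\log n)^2}$.

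There are $O((\log n)^2)$ rounds over all shells. With probability at least $1-e^{-(\log n)^2}$, inequality \eqref{eRes} is therefore false in every shell when its search stops. The error in each shell is then at most $k\epsilon+8k\epsilon(1+\log k)$. By \eqref{eCost}, this is at most $C\eta\,\mathcal E(R,T)^{1/2}\log n$. Summing over the shells completes the proof.\qed

\end{document}
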